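# How Many Index Swaps Does a Group Equivariant Weight Matrix Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

For the symmetric, orthogonal, special orthogonal and symplectic groups, an equivariant weight matrix between tensor powers of $\mathbb R^n$ is a linear combination of diagrams. Each diagram can be executed by planar operations together with one swap of adjacent indices for each crossing. Since the diagrams are linearly dependent, some of these swaps can be avoided. We ask for the least $c$ such that the diagrams with at most $c$ crossings still give every weight matrix.

We determine this number exactly for $O(n)$ and $Sp(n)$, in every dimension and at every tensor order. A diagram with $m$ strands can have $\binom m2$ crossings, but the answer for $O(3)$ is $m$ once $m\ge3$. For $O(n)$ with $n\ge4$, it is the largest value of $\sum_{i<j}\lambda_i\lambda_j$ over the partitions $\lambda$ of $m$ that label irreducible representations of $O(n)$. We also find the answer up to a linear term for $SO(n)$, and up to a constant factor for $S_n$.

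## 1. Introduction

When data has a known symmetry, a neural network can be made to respect it by requiring each layer to be equivariant. For layers that are tensor powers of $\mathbb R^n$, the permitted weight matrices are spanned by matrices attached to set partition diagrams (Maron et al., 2019; Godfrey et al., 2023; Pearce-Crump, 2023).

Pearce-Crump and Knottenbelt (2024) turned this description into a multiplication algorithm. They factor each diagram into a planar diagram and two permutations of the tensor indices, and they assign no cost to the permutations. All the crossings are thereby moved into the part of the computation that is not counted.

We ask how much of that part is necessary. A layer with learnable weights depends only on the span of its diagrams, so we may discard any diagram that is a combination of diagrams with fewer crossings. Let $c_G(N)$ be the least $c$ such that the diagrams with at most $c$ crossings span the $G$-equivariant maps $(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes l}$, where $N=k+l$.

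Our main result is an exact formula for the orthogonal groups. Write $t_r(m)$ for the number of edges in the balanced complete $r$-partite graph on $m$ vertices. For $r\ge2$, and for $m\ge3r$ and $m\ge3r+1$ respectively, the formula reads
$$c_{O(2r)}(2m)=t_r(m),\qquad c_{O(2r+1)}(2m)=t_r(m-1)+m-1 .$$
Dimensions two and three are exceptional, and there the growth is linear. Some values of $c_{O(n)}(2m)$ are as follows.

| $m$ | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|
| most crossings in any diagram | 6 | 10 | 15 | 28 | 45 | 190 |
| $O(2)$ | 2 | 2 | 3 | 4 | 5 | 10 |
| $O(3)$ | 4 | 5 | 6 | 8 | 10 | 20 |
| $O(4)$ | 6 | 7 | 9 | 16 | 25 | 100 |
| $O(5)$ | 6 | 10 | 12 | 19 | 29 | 109 |

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops a method for removing crossings and solves the extremal graph problem that it produces. Section 5 states and proves the results for the four groups, and Section 6 concludes.

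## 2. Related Work

The closest result concerns the symplectic group. Building on Sundaram (1986), Rubey and Westbury (2015) showed that the matchings with no $r+1$ pairwise crossing strands form a basis of the $Sp(2r)$-invariants. They use the Pfaffian relation as a rewriting rule that lowers the number of crossings. Our symplectic upper bound is their theorem combined with that of Turán (1941), and we take the idea of such rewriting from them.

For $O(n)$, Erickson and Hunziker (2024) give a basis consisting of the matchings in which any $n+1$ arcs include a nested pair. Its members have up to $t_n(m)$ crossings, and this is the best upper bound that we can extract from earlier work. For $O(3)$ it is about $m^2/3$, whereas the true value is $m$. In general, we show that the rank $\lfloor n/2\rfloor$ takes the place of $n$. The difficulty is that the orthogonal relations are determinants, whose most crossed terms depend on how the rows and columns are interleaved. Kádár, Martin and Yu (2014) interpolate between planar and arbitrary Brauer diagrams using the height of the crossings instead of their number.

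Our extremal problem is related to results on large induced forests (Alon, Kahn and Seymour, 1987; Nelson and Norin, 2021; Joret and Petit, 2024). From that literature we borrow the induction that deletes a vertex of maximum degree. We need forests with very small components, and the resulting bound is false for general graphs. For $O(3)$, we evaluate chord diagrams in a noncommutative algebra, as is done for the $\mathfrak{sl}_2$ weight system (Chmutov and Varchenko, 1997), but in a different algebra.

## 3. Background

Throughout, $n=2r+\varepsilon$ with $\varepsilon\in\{0,1\}$. We write $e(\Gamma)$ and $\Delta(\Gamma)$ for the number of edges and the maximum degree of a graph $\Gamma$. The complete graph and the path on $j$ vertices are $K_j$ and $P_j$, and $+$ denotes disjoint union. Sizes are *balanced* if they differ by at most one.

### 3.1 Weight Matrices as Invariant Forms

Each of the four groups preserves a nondegenerate bilinear form. Using it, we identify an equivariant map $(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes l}$ with an invariant multilinear form in $v_1,\dots,v_N$. The two rows of a diagram become $N$ points, numbered clockwise around a circle. The classical spanning sets (Brauer, 1937; Weyl, 1939; see Pearce-Crump and Knottenbelt, 2024, Section 3.3) are then, up to sign, as follows.

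- For $O(n)$, a perfect matching $M$ gives $E_M=\prod_{\{i,j\}\in M}\langle v_i,v_j\rangle$. Here $N=2m$, and we call the $m$ pairs *chords*.
- For $Sp(n)$, the symplectic form replaces the inner product.
- For $SO(n)$, we also allow the determinant of the vectors at $n$ *free* points, multiplied by $E_M$ for a matching $M$ of the other points.
- For $S_n$, a set partition gives $\prod_B\sum_{x=1}^n\prod_{i\in B}(v_i)_x$, where $B$ runs over the blocks.

### 3.2 Crossings and Swaps

**Definition 1.** A *drawing* of a diagram represents each block by a tree in the disc whose leaves are its points. Free points, if present, are joined to one common interior point. Different trees meet only in transverse double points, called crossings. Let $\operatorname{cr}(d)$ be the least number of crossings in a drawing of $d$. The **swap number** $c_G(N)$ is the least $c$ such that the diagrams with $\operatorname{cr}\le c$ span the $G$-invariant forms of order $N$.

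For a matching, $\operatorname{cr}(M)$ is the number of pairs of chords whose endpoints alternate around the circle.

**Remark 2.** Slicing a drawing with $c$ crossings expresses the diagram as a composite of planar diagrams and $c$ swaps of adjacent indices. Conversely, such a composite gives a drawing. Our lower bounds therefore apply to the total number of adjacent swaps in the two permutations used by Pearce-Crump and Knottenbelt. Our upper bounds allow swaps and planar operations to alternate.

**Example 3.** For $O(2)$, the determinant of $(\langle v_i,v_j\rangle)$ with rows $1,3,4$ and columns $2,5,6$ vanishes. Hence
$$E_{15|24|36}=E_{15|23|46}+E_{16|24|35}-E_{12|35|46}+E_{12|36|45}-E_{16|23|45}.$$
The diagram on the left has two crossings, and each diagram on the right has at most one.

## 4. Removing Crossings from Brauer Diagrams

In this section the group is $O(n)$. A matching $M$ is **reducible** if $E_M$ is a linear combination of forms $E_{M'}$ with $\operatorname{cr}(M')<\operatorname{cr}(M)$. By induction on crossings, the irreducible matchings span. Our aim is to bound their number of crossings.

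### 4.1 Parallel Graphs and Convex Sets of Chords

**Definition 4.** The **parallel graph** $\Gamma(M)$ has the chords of $M$ as vertices, two being adjacent when they do not cross. A subset $S\subseteq M$ is **convex** if no chord of $M\setminus S$ has a whole chord of $S$ on each of its two sides.

Thus $\operatorname{cr}(M)=\binom m2-e(\Gamma(M))$. We regard a subset $S$ as a matching of its own endpoints, so that $\Gamma(S)$ is an induced subgraph of $\Gamma(M)$.

**Lemma 5.** *If $S\subseteq M$ is convex and $T$ is any matching of the endpoints of $S$, then*
$$\operatorname{cr}\big((M\setminus S)\cup T\big)-\operatorname{cr}(M)\le \operatorname{cr}(T)-\operatorname{cr}(S).$$
*In particular, $M$ is reducible whenever $S$ is.*

*Proof.* A chord $x\in M\setminus S$ has a side that contains no chord of $S$. If that side contains $p$ endpoints of $S$, then $x$ crosses exactly $p$ chords of $S$ and at most $p$ chords of $T$. ∎

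**Lemma 6.** *If $S\subseteq M$ and $\Gamma(S)$ contains no $4$-cycle, then $M$ has a convex subset whose parallel graph is isomorphic to a spanning subgraph of $\Gamma(S)$.*

*Proof.* Suppose that $x\in M\setminus S$ has nonempty sets $D,U\subseteq S$ on its two sides. Every chord of $D$ is adjacent to every chord of $U$. As there is no $4$-cycle, we may assume that $D=\{u\}$. Replace $u$ by $x$. The neighbours of $x$ in the new set are the members of $U$, so the graph can only lose edges.

Count the pairs consisting of an edge of $\Gamma(S)$ and a chord of $M$ that separates its two chords. For $w\in U$, any chord separating $x$ from $w$ also separates $u$ from $w$, and so does $x$ itself. Hence the count strictly decreases. The replacements must therefore end, and they end with a convex set. ∎

**Lemma 7.** *Let $S$ be a matching of $\mathbb Z_{2s}$ with $\Gamma(S)$ disconnected, and let $K$ be a component. Then the chords of $K$ are $\{i,\pi(i)+s\}$, $i\in I$, for a permutation $\pi$ of an interval $I$, and the edges of $K$ are the inversions of $\pi$. If $K$ has no triangle, then the chord at $i$ has degree $|\pi(i)-i|$. Moreover, $K$ is not a cycle of length at least five.*

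*Proof.* A chord outside $K$ crosses every chord of $K$, and so splits the endpoints of $K$ into two halves $I,I'$. Suppose that two adjacent chords have endpoints $p_1,p_2$ and $q_1,q_2$, in that cyclic order. Then $p_2,q_1$ must lie in one half and $q_2,p_1$ in the other. Since $K$ is connected, every outside chord gives the same splitting.

Thus every outside chord has one endpoint in each of the two stretches of the circle between $I$ and $I'$. It follows that $I$ is an interval and $I'=I+s$. Two chords of $K$ fail to cross exactly when they form an inversion.

The difference $\pi(i)-i$ is the number of inversions of $i$ to its right minus the number to its left. Inversions on both sides would create a triangle, which proves the degree formula.

Finally, suppose that $K$ is a triangle-free cycle, and number $I$ from $1$. Then $|\pi(i)-i|=2$ for all $i$, which forces $\pi$ to begin $3412$. These four chords form a whole component. ∎

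### 4.2 The Most Crossed Term of a Determinant

Put $s=n+1$. Suppose that $S\subseteq M$ has $s$ chords and that $\Gamma(S)$ is a disconnected forest. Give each component a sign, and let $p_+$ and $p_-$ be the total numbers of edges in the positive and negative components.

Measure lengths using only the $2s$ endpoints of $S$. By Lemma 7, a chord $x\in S$ cuts the circle into arcs of lengths $s\pm\deg x$. Colour one end of $x$ red and the other blue, so that the clockwise arc from red to blue has length $s+\deg x$ in a positive component and $s-\deg x$ in a negative one. A chord of degree zero may be coloured either way.

**Lemma 8.** *In this situation, suppose that $S$ is convex.*

1. *If $p_+<s/2$ and $p_-<s/2$, then $M$ is reducible.*
2. *Suppose that $p_+=s/2>p_-$. Form $M'$ by rematching every red point to the blue point that precedes its present partner. If $M'$ is reducible, then so is $M$.*

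*Proof.* The $s\times s$ matrix of inner products between red and blue vectors has rank at most $n$. Its determinant gives
$$\sum_T\pm E_T=0,\tag{1}$$
where $T$ runs over all matchings of red points with blue points. The *arcs* of $T$ are its clockwise arcs from red to blue.

Let $w_T(i)$ be the number of arcs that cover the gap just after the point $i$. This function rises by one at each red point and falls by one at each blue point. Hence $w_T-w_S$ is a constant integer, which we call the *level* of $T$.

**Step 1: Each level that occurs has a unique matching with the most crossings.** If one arc contains another, exchange their blue ends. This preserves the level and makes the two chords cross. A crossing pair is convex, so Lemma 5 shows that the total number of crossings increases. A matching with the most crossings at its level therefore has no nested arcs.

Suppose that $T$ has no nested arcs, and let $i$ be red. The arcs that end strictly inside the arc starting at $i$ are precisely the other $w_T(i)-1$ arcs covering the gap after $i$. So the partner of $i$ is the $w_T(i)$-th blue point after $i$. Hence $T$ is determined by its level.

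**Step 2: At level zero, this matching is $S$.** The shorter side of a chord $x\in S$ has $s-1-\deg x$ interior points, and $x$ crosses exactly that many chords. So this side contains no whole chord.

Two nested arcs would come from adjacent chords, and so would be both long or both short. In either case the shorter side of one of the chords would contain the other. Thus $S$ has no nested arcs.

**Step 3: Comparison between levels.** A chord of $T$ whose arc has length $s+\delta$ crosses at most $s-1-|\delta|$ others, so its degree in $\Gamma(T)$ is at least $|\delta|$. For $S$, the numbers $\delta$ sum to $2p_+-2p_-$. Moving to level $d$ adds $2sd$ to the total length of the arcs. Hence every $T$ at level $d$ satisfies
$$e(\Gamma(T))\ge|p_+-p_-+sd|,\qquad\text{whereas}\qquad e(\Gamma(S))=p_++p_- .$$

In case 1, every $T$ at a nonzero level therefore has fewer crossings than $S$. So $S$ is the unique most crossed term in (1), and Lemma 5 applies.

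In case 2 the same holds, except that the most crossed matching at level $-1$ may tie with $S$. By Step 1, that matching is the stated rematching. If there is a tie, then (1) and Lemma 5 express $E_M$ through $E_{M'}$ and terms with fewer crossings than $M$, and $\operatorname{cr}(M')\le\operatorname{cr}(M)$. ∎

### 4.3 Forbidden Graphs

**Definition 9.** A graph is **light** if each component is a path on at most three vertices. For $n\ge4$, the following graphs are **forbidden**.

- **(F1)** A light graph on $n+1$ vertices.
- **(F2)** If $n\ge7$, the disjoint union of a four-vertex tree and a light graph on $n-3$ vertices.
- **(F3)** If $n=5$, the disjoint union of a four-vertex tree and a triangle.

**Proposition 10.** *If $\Gamma(M)$ has a forbidden induced subgraph, then $M$ is reducible.*

*Proof.* A spanning subgraph of a graph of type F1 is again of type F1. A proper spanning subgraph of a graph of type F2 or F3 has an induced subgraph of type F1. We treat the types in order, so Lemma 6 lets us assume that the forbidden set of chords is convex.

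**Types F1 and F2.** We choose signs for Lemma 8(1). Assign the components, largest first, to whichever sign has fewer edges so far.

For F1 there are at most $2s/3$ edges, and the final difference is at most two. So $p_\pm\le s/3+1$, which is less than $s/2$ when $s\ge7$. For $s=5,6$, the nonzero edge counts of the components form a submultiset of $\{2,2\}$, $\{2,1\}$ or $\{1,1,1\}$, and so $p_\pm\le2<s/2$.

For F2 there are at most $(2s+1)/3$ edges. Either the heavier sign has three edges, or the final difference is at most two. So $p_\pm\le\max\{3,(2s+7)/6\}$, which is less than $s/2$ because $s\ge8$.

**Type F3.** By Lemma 5 we may assume that $M$ consists of these seven chords. By Lemma 7, after a rotation the triangle is $(5,14),(6,13),(7,12)$, and the tree is given by one of the permutations $2341,2413,3142,4123$. A half turn inverts this permutation, which leaves two cases.

Hold $(7,12)$ fixed. One of its sides contains no chord, so the other six chords form a convex set. Make the tree positive and the remaining edge negative, so that $p_+=3$ and $p_-=1$.

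| Tree | Red points |
|---|---|
| $(1,11),(2,8),(3,9),(4,10)$ | $1,6,8,9,10,14$ |
| $(1,10),(2,8),(3,11),(4,9)$ | $1,3,6,8,9,14$ |

In both cases the rematching in Lemma 8(2) produces
$$M_1=(1,5),(2,9),(3,10),(4,14),(6,11),(7,12),(8,13).$$
Now hold $(1,5)$ fixed. The other chords again form a convex set, and their parallel graph is a three-edge star together with two isolated vertices. Make the star positive, and take $2,3,4,11,12,13$ as the red points. The rematching produces
$$M_2=(1,5),(2,8),(3,9),(4,10),(6,12),(7,13),(11,14).$$
The first six of these chords induce $P_3+3K_1$, which is of type F1. Hence $M_2$ is reducible, and Lemma 8(2) shows that $M_1$ and $M$ are too. ∎

### 4.4 Parallel Graphs with No Forbidden Subgraph

Fix $n\ge4$. Define $g(m)=0$ for $m\le n$, and
$$g(m)=g(m-1)+q_m,\qquad q_m=\max\Big\{3,\Big\lfloor\frac{m-1-\varepsilon}{r}\Big\rfloor\Big\}\qquad(m>n).$$
Then $g(m)=3(m-n)$ for $n\le m\le n+2r$. For $m\ge n+r$, the number $g(m)$ counts the edges in $r$ disjoint balanced cliques on $m-\varepsilon$ vertices. Indeed, the two quantities agree at $m=n+r$ and have the same increments.

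**Proposition 11.** *If $M$ has $m$ chords and $\Gamma(M)$ has no forbidden induced subgraph, then $e(\Gamma(M))\ge g(m)$.*

*Proof.* Write $\Gamma=\Gamma(M)$. The hypothesis passes to subsets of $M$. We proceed in four steps.

**Step 1: $e(\Gamma)\ge3(m-n)$.** If some vertex has degree at least three, delete it and use induction. Otherwise the components are paths and cycles.

If there is a cycle of length at least five, then it is all of $\Gamma$, by Lemma 7. For $m=5$ the inequality is strict, as $n\ge4$. For $m\ge6$, deleting $\lceil m/4\rceil\le m/3$ vertices leaves a light graph, which has at most $n$ vertices. This gives the inequality, and equality would force $3n=2m$.

In the remaining case, delete one vertex from each cycle and $\lfloor j/4\rfloor$ vertices from each path $P_j$, so as to leave a light graph. Each component has at least three edges per deleted vertex, with equality only for $K_1$, $K_3$ and $P_4$. This proves the inequality, together with the following fact.

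> (E) Suppose that $n$ is odd, $\Delta(\Gamma)\le2$ and $e(\Gamma)=3(m-n)$. Then every component is $K_1$, $K_3$ or $P_4$, and deleting one vertex from each $K_3$ and $P_4$ leaves exactly $n$ vertices.

**Step 2: A smallest counterexample is regular, and $n$ is odd.** From now on, let $\Gamma$ be a counterexample with $m$ least. Then $m>n+2r$ by Step 1.

Suppose that an induced subgraph $\Lambda$ has $j>n+2r$ vertices and $\Delta(\Lambda)<q_j$. For a vertex $v$ of maximum degree in $\Lambda$,
$$g(j-1)\le e(\Lambda-v)\le\frac{j-2}{2}\Delta(\Lambda)\le\frac{j-1-\varepsilon}{2}(q_j-1)\le g(j-1).\tag{2}$$
The first inequality holds by minimality. The last holds because the cliques counted by $g(j-1)$ have at least $q_j$ vertices each. So equality holds throughout. Hence $\varepsilon=1$, $j=rq_j+2$, and $\Lambda$ is regular of degree $q_j-1$. Also $e(\Lambda)=g(j)-1$, and therefore $\Lambda=\Gamma$.

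Minimality gives $\Delta(\Gamma)\le e(\Gamma)-g(m-1)<q_m$, so (2) does apply to $\Gamma$. This completes the proof for even $n$. For odd $n$, put $q=q_m\ge4$. We have shown that $\Gamma$ is $(q-1)$-regular on $rq+2$ vertices, and that $e(\Gamma-v)=g(m-1)$ for every $v$.

**Step 3: If $n=5$, then $\Gamma$ has no independent set of size four.** Suppose that $X$ is such a set. If $q\ge5$, then
$$e(\Gamma-X)=g(m-1)-3(q-1)<g(m-1)-(3q-4)=g(m-4),$$
contrary to minimality.

If $q=4$, then $\Gamma$ is cubic on ten vertices. It has no component $K_4$, since the other six vertices would form $K_{3,3}$ or the triangular prism. Both have an induced four-vertex tree, which would give F3.

The graph $\Gamma-X$ has six vertices and three edges and is not light, so it has at least two isolated vertices. These have two common neighbours in $X$. Hence $\Gamma$ has an induced $4$-cycle $u_1u_2u_3u_4$. Let $w_i$ be the third neighbour of $u_i$, and let $U_i$ consist of the vertices outside the cycle other than the $w_j$ with $j\ne i$.

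No edge joins $U_i$ to the path on $\{u_j:j\ne i\}$. To avoid F1, any three vertices of $U_i$ must form a triangle. As $|U_i|\ge3$ and there is no $K_4$, each $U_i$ is a triangle. Thus the $w_i$ are distinct, and the two remaining vertices are adjacent to all four of them. This is impossible in a cubic graph.

**Step 4: Equality forces a union of cliques.** Call a proper induced subgraph $\Lambda$ on $j\ge n$ vertices *tight* if $e(\Lambda)=g(j)$. We claim that a tight subgraph consists of $a$ isolated vertices and $b$ disjoint larger cliques, with $a+2b=n$, and that

- if $j\le n+2r$, each larger clique is $K_3$ or $K_4$;
- if $j\ge n+2r$, then $a=1$ and the $r$ larger cliques are balanced.

The two descriptions agree at $j=n+2r$. We use induction on $j$.

Suppose first that $\Delta(\Lambda)\le2$. Step 2 gives $j\le n+2r$, so (E) applies, and we need only exclude a component $P_4$. For $n\ge7$, such a component would give F2. For $n=5$, the graph would be $P_4+K_3$ or $P_4+2K_1$, contrary to F3 or to Step 3.

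Suppose next that $\Delta(\Lambda)\ge3$, so that $j>n$, and let $v$ have maximum degree in $\Lambda$. Then $\deg v\ge q_j$, either because $q_j=3$ or by Step 2. Minimality now shows that $\deg v=q_j$ and that $\Lambda-v$ is tight. By induction, $\Lambda-v$ has the stated form, so its larger cliques have at least $q_j$ vertices each. If $v$ is adjacent to the whole of one of them, then that clique is its entire neighbourhood, and the claim follows.

Otherwise select $v$, all the isolated vertices of $\Lambda-v$, and two vertices from each larger clique, using as few neighbours of $v$ as possible. These $n+1$ vertices induce a forest. A larger clique contributes a neighbour of $v$ only if it contains at least $q_j-1$ of them. Since $2(q_j-1)>q_j$, there are two possibilities.

- Exactly one larger clique contributes a neighbour. Then $v$ is adjacent to at most one of the isolated vertices.
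- No larger clique contributes a neighbour. Then $v$ is adjacent to at most three of the isolated vertices, because $q_j=3$ or $a=1$.

So the component of $v$ has at most four vertices, and every other component has at most two. For $n\ge7$ this gives F1 or F2.

For $n=5$, Step 3 forces $a=1$ and $b=2$. We obtain F1 unless the component of $v$ has four vertices. In that case all the neighbours of $v$ are accounted for by the isolated vertex and one clique, so a triangle in the other clique gives F3. This proves the claim.

Finally, $\Gamma-v$ is tight by Step 2. Since $n$ is odd, it has an isolated vertex. This contradicts the fact that $\Gamma$ is regular of degree at least three. ∎

## 5. The Swap Numbers of the Four Groups

We state the results together and then treat each group in turn.

**Theorem 12.** *Let $n=2r+\varepsilon\ge4$. Then*
$$c_{O(n)}(2m)=\begin{cases}\binom m2 & \text{if } m\le n,\\[2pt] \binom m2-3(m-n)&\text{if } n\le m\le n+2r,\\[2pt] t_r(m-\varepsilon)+\varepsilon(m-1)&\text{if } m\ge n+r.\end{cases}$$
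*Equivalently, $c_{O(n)}(2m)$ is the maximum of $\sum_{i<j}\lambda_i\lambda_j$ over the partitions $\lambda$ of $m$ whose first two columns have total length at most $n$.*

The condition on $\lambda$ is Weyl's condition for it to label an irreducible representation of $O(n)$.

**Theorem 13.** *For all $m\ge1$,*
$$c_{O(1)}(2m)=0,\qquad c_{O(2)}(2m)=\lfloor m/2\rfloor,\qquad c_{O(3)}(2m)=\min\Big\{m,\binom m2\Big\}.$$

**Theorem 14.** *For all $r,m\ge1$, we have $c_{Sp(2r)}(2m)=t_r(m)$.*

**Theorem 15.** *Fix $n\ge2$. For those $N$ at which nonzero invariants exist,*
$$c_{SO(n)}(N)=\Big(1-\frac1r\Big)\frac{N^2}{8}+O_n(N).$$

**Theorem 16.** *For $n,N\ge4$, we have $c_{S_n}(N)=\Theta(N\min\{n,N\})$, with absolute constants.*

For most of the lower bounds, we choose vectors $v_1,\dots,v_N$ on which some diagram is nonzero but all diagrams with few crossings vanish. Complex vectors are allowed, since relations between multilinear forms persist over $\mathbb C$.

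### 5.1 Orthogonal Group $O(n)$, $n\ge4$

*Proof of Theorem 12.* The displayed expression is $\binom m2-g(m)$. By Propositions 10 and 11, no irreducible matching has more crossings than this. This proves the upper bound.

Now let $\lambda$ be a partition of $m$ satisfying the column condition, which says that $\sum_j\min\{\lambda_j,2\}\le n$. Choose mutually orthogonal subspaces of $\mathbb R^n$: a line for each part equal to one, and a plane for each larger part. In a line, let $u_j=u_j'$ be a unit vector. In a plane with orthonormal basis $f,f'$, let $u_j=f+\mathrm if'$ and $u_j'=f-\mathrm if'$. These two vectors are isotropic and have nonzero inner product with each other.

Split $\{1,\dots,m\}$ into consecutive intervals $I_j$ of sizes $\lambda_j$. Place $u_j$ at the points of $I_j$, and $u_j'$ at those of $I_j+m$. Then $E_M$ is nonzero exactly when $M$ matches each $I_j$ with $I_j+m$. In such a matching, chords from different intervals cross. Hence
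$$c_{O(n)}(2m)\ge\sum_{i<j}\lambda_i\lambda_j=\binom m2-\sum_j\binom{\lambda_j}2.\tag{3}$$

It remains to choose $\lambda$ with $\sum_j\binom{\lambda_j}{2}=g(m)$. For $m\le n$, take all parts equal to one. For $n\le m\le n+r$, take $m-n$ parts equal to three and $3n-2m$ parts equal to one. For $m\ge n+r$, take $r$ balanced parts with sum $m-\varepsilon$, together with $\varepsilon$ parts equal to one. ∎

### 5.2 Orthogonal Groups $O(1)$, $O(2)$ and $O(3)$

*Proof of Theorem 13 for $n\le2$.* For $n=1$, all the forms $E_M$ coincide.

Let $n=2$. If a chord crosses two others, then these three have a parallel graph with at most one edge. Lemmas 6 and 8(1) show that $M$ is reducible. So in an irreducible matching each chord is crossed at most once, which gives the upper bound.

For even $m$, place $e_1$ at the odd points and $e_2$ at the even points. The nonvanishing matchings are those that join points of equal parity. Each of their chords has an odd number of points on each side, and so is crossed. This requires at least $m/2$ crossings.

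For odd $m$, note that contracting the last two arguments maps the invariants of order $2m$ onto those of order $2m-2$. It turns each matching into a multiple of one with no more crossings. Hence $c_{O(2)}(2m)\ge c_{O(2)}(2m-2)$. ∎

For $n=3$, let $J_N$ be the space of $SO(3)$-invariant forms of order $N$. When $N$ is even, these are the $O(3)$-invariant forms. From a form $f$ we obtain forms of higher order in three ways:

- a **cap**, $\langle v_i,v_{i+1}\rangle f$;
- a **hop**, $\langle v_i,v_{i+2}\rangle f$;
- a **tripod**, $\det(v_i,v_{i+1},v_{i+2})f$.

In each case $f$ is evaluated on the remaining vectors, in order. A cap adds no crossing to a matching, and a hop adds one. We will use the vector identity
$$\begin{aligned}\det(v_1,v_2,v_3)v_4-\det(v_2,v_3,v_4)v_1={}&\langle v_1,v_3\rangle\, v_2\times v_4-\langle v_2,v_4\rangle\, v_1\times v_3\\&+\langle v_3,v_4\rangle\, v_1\times v_2-\langle v_1,v_2\rangle\, v_3\times v_4 .\end{aligned}\tag{4}$$
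It follows by expanding both terms on the left using
$$\det(u,v,w)y=\langle y,u\rangle\, v\times w+\langle y,v\rangle\, w\times u+\langle y,w\rangle\, u\times v .$$

**Lemma 17.** *For $N\ge2$, the space $J_N$ is spanned by caps and hops of elements of $J_{N-2}$, together with $\det^{\otimes N/3}$ if $3$ divides $N$.*

*Proof.* The noncrossing matchings span the $SL_2$-invariants in tensor powers of $\mathbb C^2$ (Rumer, Teller and Weyl, 1932). Identify $\mathbb R^3$ with the imaginary quaternions inside $\operatorname{End}(\mathbb C^2)$. That theorem then says that $J_N$ is spanned by the forms $\prod_B\operatorname{Re}\big(\prod_{i\in B}v_i\big)$. Here $B$ runs over the blocks of a noncrossing partition, and each inner product of quaternions is taken in increasing order.

Some block is an interval. If it has size one, the form vanishes. If it has size two, the form is a cap. If it is larger, then the quaternion identity
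$$uvw=-\det(u,v,w)-\langle u,v\rangle w+\langle u,w\rangle v-\langle v,w\rangle u$$
expresses the form through caps, hops and tripods of invariant forms.

Let $R_N\subseteq J_N$ be the span of the caps and hops. Substituting (4) into one argument of $f$ shows that, modulo $R_N$, a tripod of $f$ can be moved past that argument. Hence $J_N=R_N+\det\otimes J_{N-3}$ for $N\ge3$. Since $\det\otimes R_{N-3}\subseteq R_N$, $J_1=0$ and $J_2=R_2$, the lemma follows by induction. ∎

The bound (3) gives only $m-1$ crossings in this dimension. To obtain the last crossing, for $\theta\in\mathbb C$ we define
$$A_\theta=\mathbb C\langle x_1,x_2,x_3\rangle\Big/\Big(\sum_ix_i^2,\ \ \sum_ix_ix_jx_i-\theta x_j\ \ (j=1,2,3)\Big).$$

**Lemma 18.** *A homogeneous noncommutative polynomial that is nonzero in $A_0$ is nonzero in $A_1$.*

*Proof.* Put $a=(x_1+\mathrm ix_2)/\sqrt2$, $b=(x_1-\mathrm ix_2)/\sqrt2$ and $z=x_3$. The relations become $ab+ba+z^2=0$ and $ayb+bya+zyz=\theta y$ for $y=a,b,z$. They are equivalent to the rules
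$$\begin{aligned}ab&\to-ba-z^2,& azz&\to zaz+zza+2baa-\theta a,\\ azb&\to\theta z-bza-z^3,& zzb&\to zbz+bzz+2bba-\theta b.\end{aligned}$$
These rules decrease words in the degree-lexicographic order with $a>z>b$.

The diamond lemma (Bergman, 1978) says that the words to which no rule applies form a basis, provided that every ambiguity between rules can be resolved. The only ambiguities are the overlaps $azzb$ and $azzzb$. Starting with the rule for $azz$, we obtain
$$azzb\to2\theta z^2+4\theta ba-2z^4-2(zbza+bzaz)-bzza-4bbaa$$
and
$$\begin{aligned}azzzb\to{}&-\theta^2z+\theta(4z^3+4zba+4baz+6bza)-3z^5-2zbzaz-3bzzza\\&-4(zbzza+bzzaz+zbbaa+bbaaz+bbaza+bzbaa).\end{aligned}$$

Consider the involution that reverses words and exchanges $a$ with $b$. It permutes the rules, and it exchanges the two ways of starting each reduction. It also fixes both right-hand sides above. So both ambiguities resolve, and the same words form a basis of $A_\theta$ for every $\theta$.

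Every term involving $\theta$ lowers the degree. Thus, for a homogeneous polynomial of degree $N$, the degree $N$ part of its normal form in $A_1$ is its normal form in $A_0$. ∎

*Proof of Theorem 13 for $n=3$.* The cases $m\le3$ follow from (3), whose proof is valid in every dimension.

**Step 1: The upper bound.** The form $\det\otimes\det$ is a determinant of inner products, and so is a combination of matchings with at most three crossings. Hence, when $3$ divides $m$, the form $\det^{\otimes 2m/3}$ needs at most $m$ crossings. Lemma 17 gives
$$c_{O(3)}(2m)\le\max\{c_{O(3)}(2m-2)+1,\ m\},$$
and therefore $c_{O(3)}(2m)\le m$.

**Step 2: Invariant forms are central in $A_1$.** Send a multilinear form $f$ to
$$[f]=\sum f(e_{i_1},\dots,e_{i_N})\,x_{i_1}\cdots x_{i_N}\in A_1.$$
By the defining relations, a cap is sent to zero and a hop of $f$ is sent to $[f]$.

Let $\mu=[\det]$, and take the inner product of (4) with $e_j$. The left side is sent to $\mu x_j-x_j\mu$. On the right, the caps vanish and the two hops cancel, because both are hops of $\det(\cdot,\cdot,e_j)$. So $\mu$ is central. By Lemma 17, the image of any invariant form is a polynomial in $\mu$, and so is central too.

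**Step 3: If $\operatorname{cr}(M)<m$, then $[E_M]=0$.** We use induction on $m$. For $m=1$ the matching is a cap. For $m\ge2$, consider the graph in which two chords are joined when they cross, and regard the points as linearly ordered.

If this graph is disconnected, then its components form a noncrossing partition of the points, so one of them occupies an interval. By Step 2, $[E_M]$ is the product of the image of that component and the image of the remaining matching. One of these two matchings has fewer crossings than chords, so the product is zero.

If the graph is connected, then it is a tree. Root it at the chord through the point $1$. Among the deepest leaves choose an innermost chord $u$, and let $v$ be its parent. A chord nested inside $u$ can reach the root only through $v$, since no other chord crosses $u$. It would therefore be another deepest leaf, contrary to the choice of $u$. So the only point inside $u$ is an endpoint of $v$. Thus $M$ is a hop of a matching with $m-1$ chords and $m-2$ crossings, and induction applies.

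**Step 4: Some matching has a nonzero image.** The $3\times3$ matrix units $x_1=\mathsf E_{23}$, $x_2=\mathsf E_{31}$, $x_3=\mathsf E_{12}$ satisfy the relations of $A_0$. They send $\sum_{i,j,k}x_ix_jx_kx_ix_jx_k$ to the identity matrix. By Lemma 18, $[E_{14|25|36}]\ne0$. Applying $m-3$ hops gives a matching with $m$ chords and the same image. By Step 3, it lies outside the span of the matchings with fewer than $m$ crossings. ∎

### 5.3 Symplectic Group $Sp(n)$

*Proof of Theorem 14.* The matchings with no $r+1$ pairwise crossing chords span the invariants (Rubey and Westbury, 2015, Theorems 2.13 and 2.18). By Turán's theorem, a graph on $m$ vertices with no $K_{r+1}$ has at most $t_r(m)$ edges. This gives the upper bound.

For the lower bound, repeat the proof of (3) with $r$ balanced intervals, taking $u_j,u_j'$ to be the pairs of a symplectic basis. ∎

### 5.4 Special Orthogonal Group $SO(n)$

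*Proof of Theorem 15.* Theorems 12 and 13 give $c_{O(n)}(2m)=(1-1/r)m^2/2+O_n(m)$. In a diagram with free points, rewrite the matching of the other points using this bound. Joining the free points to a common point by straight segments adds at most $nN/2$ crossings. This gives the upper bound.

Suppose that $N$ is even. Averaging over $O(n)$ fixes each matching and annihilates each diagram with free points. Hence $c_{SO(n)}(N)\ge c_{O(n)}(N)$.

Suppose that $N=2m+1$, so that $n=2r+1\le N$. On the first $2m$ points, place $r$ isotropic pairs $u_j,u_j'$ on balanced intervals, as in the proof of (3). At the last point, place a unit vector orthogonal to all of them. A diagram is nonzero exactly when its free points carry one copy of each of these $n$ vectors, and its chords match the rest of each $I_j$ with the rest of $I_j+m$. Such a diagram has at least $t_r(m-r)$ crossings. ∎

### 5.5 Symmetric Group $S_n$

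*Proof of Theorem 16.* Put $h=\min\{n,N\}$. The partitions with at most $h$ blocks span the invariants (Godfrey et al., 2023). Draw each block along an arc of its own concentric circle, joined radially to its points. This uses at most $(h-1)N$ crossings.

For the lower bound, put $p=\lfloor h/2\rfloor\ge2$ and $t=\lfloor N/(2p)\rfloor$. Colour the first $2pt$ points periodically with the colours $1,\dots,p$. Place $e_{2i-1}-e_{2i}$ at the points of colour $i$, and the all-ones vector at any remaining points. A partition is nonzero exactly when the coloured points in each block share one colour and are even in number.

Take a drawing of such a partition, and fix colours $i\ne j$. The trees of colour $i$ form a plane graph once their mutual crossings are regarded as vertices. Every component contains an even number of points of colour $i$. So there is a subgraph whose vertices of odd degree are exactly these points. Pairing its edges without crossings at each interior vertex gives $t$ edge-disjoint, noncrossing curves that match the points of colour $i$.

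Each curve has an even number of other points of colour $i$ on each side, and hence an odd number of colour $j$. It must therefore be crossed by a tree of colour $j$. Summing over the pairs of colours gives at least $\binom p2t\ge(p-1)N/8$ crossings. ∎

## 6. Conclusion

We have measured how far from planar the diagrams of an equivariant layer must be if the layer is to realise every weight matrix. The answer is exact for all the orthogonal and symplectic groups. For fixed $n$, it grows at most linearly with the tensor order for $S_n$ and for the groups of rank at most one, which include $O(3)$ and $SO(3)$. For the groups of rank $r\ge2$, it is $(1-1/r)N^2/8+O_n(N)$.

We have not determined the exact values for $SO(n)$ and $S_n$. We have also counted swaps one diagram at a time, and it remains to decide how many are needed when the diagrams of a layer may share them.
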